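# Optimal control of a road de-icing device: A short proof of well-posedness by comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

To estimate the energy needed to keep a road free of ice, Bernardin, Lemoine and Münch studied a two dimensional advection-diffusion equation with a Stefan-Boltzmann boundary condition. The control is the inlet temperature of a coolant, and the surface temperature must stay above a threshold. We give a short, self-contained proof of their main theorem: for a positive regularization parameter, the optimal control exists and is unique, provided some control is admissible. The state is constructed from one energy estimate. One comparison lemma then shows that it is unique, non negative, concave in the control and nonexpansive for the uniform norm. The parallelogram identity finally shows that minimizing sequences are Cauchy. Our assumptions on the coefficients are weaker than the original ones and allow a discontinuous conductivity.

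**Keywords:** Optimal control, Stefan-Boltzmann condition, State constraint, Comparison principle, Road heating

## 1 Introduction

### 1.1 Context

A road can be protected from frost by letting warm water flow through a porous layer under its surface. Sizing such a device amounts to finding the cheapest inlet temperature that keeps the surface warm enough under given weather conditions. Bernardin and Münch [1] treated a one dimensional model with a pointwise heat source. Bernardin, Lemoine and Münch [2] then considered a cross-section of the road, with transport of heat by the fluid. Their main theoretical result, [2, Theorem 4], is the existence and uniqueness of the optimal control. This note gives a simpler proof of that result, including the construction of the state. No statement of [1, 2] is used.

### 1.2 The two dimensional model

Let $L,T,e_1,e_2>0$ and $h_e>e_1+e_2$. The road occupies $\Omega=(0,L)\times(0,h_e)$, the porous layer is $\omega=(0,L)\times(e_1,e_1+e_2)$, and $Q=\Omega\times(0,T)$. The surface, the inlet, the outlet and the bottom are respectively

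$$\Sigma_b=(0,L)\times\{0\},\quad \Sigma_c=\{0\}\times(e_1,e_1+e_2),\quad \Sigma_d=\{L\}\times(e_1,e_1+e_2),\quad \Sigma_f=(0,L)\times\{h_e\}.$$

At temperature $s$, the surface loses the heat flux

$$b(t,s)=\sigma\varepsilon(t)|s|^3s+f_2(t)s-f_1(t),\tag{1}$$

where $\sigma$ is the Stefan-Boltzmann constant, $\varepsilon$ is the emissivity, and $f_1,f_2$ describe the weather. Given the heat capacity $c$, the conductivity $k$, the advection coefficient $v$ and the inlet temperature $q$, the temperature $\theta$ solves

$$\begin{cases}c\,\partial_t\theta-\operatorname{div}(k\nabla\theta)+v(t)1_\omega\,\partial_x\theta=0,&Q,\\ k\nabla\theta\cdot\nu=0,&(\partial\Omega\setminus(\Sigma_b\cup\Sigma_c))\times(0,T),\\ \theta=q(t),&\Sigma_c\times(0,T),\\ k\,\partial_y\theta=b(t,\theta),&\Sigma_b\times(0,T),\\ \theta=\theta_0,&\Omega\times\{0\}.\end{cases}\tag{2}$$

The initial state is the equilibrium associated with two constants, the initial inlet temperature $q_0$ and the soil temperature $\theta_s$:

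$$\begin{cases}-\operatorname{div}(k\nabla\theta_0)=0,&\Omega,\\ k\nabla\theta_0\cdot\nu=0,&\partial\Omega\setminus(\Sigma_b\cup\Sigma_c\cup\Sigma_f),\\ \theta_0=q_0,&\Sigma_c,\\ k\,\partial_y\theta_0=b(0,\theta_0),&\Sigma_b,\\ \theta_0=\theta_s,&\Sigma_f.\end{cases}\tag{3}$$

As in [2], the radiation term is written $|s|^3s$. For the data and controls considered below the solutions are non negative, so this is the physical law $s^4$.

### 1.3 The control problem

Let $H^1_+=\{q\in H^1(0,T):\ q(0)=q_0,\ q\ge0\}$, and let $\theta_q$ denote the solution of (2). With $a^+=\max(a,0)$ and a constant $C_f>0$, the heating energy and the cost are

$$E_h(q)=C_f\int_0^Tv(t)\int_{\Sigma_d}(q-\theta_q)^+,\qquad J_\alpha(q)=\frac12E_h(q)^2+\frac\alpha2\|q'\|_{L^2(0,T)}^2.\tag{4}$$

For a threshold $\underline\theta\ge0$, the problem solved in [2, Theorem 4] is

$$\inf_{q\in\mathcal C}J_\alpha(q),\qquad \mathcal C=\{q\in H^1_+:\ \theta_q\ge\underline\theta\ \text{ a.e. on }\Sigma_b\times(0,T)\}.\tag{5}$$

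Under the sign and regularity assumptions (7) below, we prove that (5) has exactly one solution whenever $\alpha>0$ and $\mathcal C\neq\emptyset$ (see Theorem 3). We also prove that $\mathcal C\ne\emptyset$ if

$$\underline\theta\le\min(q_0,\theta_s)\qquad\text{and}\qquad b(t,\underline\theta)\le0\quad\text{for all }t\in[0,T].\tag{6}$$

This is the hypothesis of [2, Theorem 4], with one clarification. The inequality $\underline\theta\le\theta_s$ is not printed in [2, Lemma 2], where that hypothesis is stated, but it is required by [2, Theorem 2], from which the lemma is deduced. Without it $\mathcal C$ can be empty (see Remark 1). Since a minimizer can exist only if $\mathcal C\neq\emptyset$, Theorem 3 covers every case in which the conclusion of [2, Theorem 4] can hold.

In Section 2 we obtain $\theta_0$ by minimizing a convex energy (see Lemma 1), where [2] uses linearization and Schauder's theorem in a fractional Sobolev space. The same energy provides the only a priori estimate needed for (2), because we lift the Dirichlet datum by the spatially constant function $q(t)$ rather than by a cut-off (see Theorem 1). A single comparison lemma then replaces the separate energy arguments of [2] for uniqueness, positivity, continuity and concavity (see Lemma 2 and Theorem 2). In Section 3 we show that minimizing sequences are Cauchy, so that neither weak continuity of $q\mapsto\theta_q$ nor weak lower semicontinuity of the cost is needed. The same argument treats the penalized problem (see Theorem 4).

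Boundary control with nonlinear heat transfer laws goes back at least to Sachs [3] and Schmidt [4]. For semilinear equations, optimal controls need not be unique [5]. Uniqueness holds here because the state is concave in the control, an idea that we take from [2, Lemmas 3–5]. The Galerkin approach, the test with a time derivative and the sign of the advection term also come from [2]. The other ingredients are classical. Energy minimization for stationary radiation problems appears, for instance, in [6, Theorem 2.4]. Deducing uniform nonexpansiveness from order preservation and translation by constants is the device of Crandall and Tartar [7]. The Cauchy argument is the usual proof of the projection theorem in Hilbert spaces [8, Theorem 5.2]. Our contribution is the shorter proof obtained by combining them.

## 2 Analysis of the state equations (2)-(3)

We assume throughout that

$$\begin{cases}c,k\in L^\infty(\Omega),\quad \operatorname{ess\,inf}c>0,\quad\operatorname{ess\,inf}k>0,\\ v\in L^\infty(0,T),\quad v\ge0,\qquad \sigma,q_0,\theta_s\ge0,\\ \varepsilon,f_1,f_2\in W^{1,1}(0,T),\quad \min\varepsilon>0,\quad f_1,f_2\ge0.\end{cases}\tag{7}$$

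These conditions are implied by [2, (11)]. In particular we do not require $\partial_yk\in L^2(\Omega)$, so the layered conductivity used in the experiments of [2] is allowed.

Let $V=\{\phi\in H^1(\Omega):\phi=0\text{ on }\Sigma_c\}$ and

$$X=H^1(0,T;L^2(\Omega))\cap L^\infty(0,T;H^1(\Omega))\subset H^1(Q).$$

We use the following textbook facts on Sobolev spaces (see for instance [9, 10]).

- Poincaré's inequality $\|\phi\|_{L^2(\Omega)}\le C\|\nabla\phi\|_{L^2(\Omega)}$ holds on $V$.
- The trace is continuous from $H^1(\Omega)$ to $L^r(\partial\Omega)$ for $1\le r<\infty$, and compact from $H^1(Q)$ to $L^2(\partial Q)$.
- If $u\in H^1$, then $u^+\in H^1$, $\nabla u^+=1_{\{u>0\}}\nabla u$, and the trace of $u^+$ is the positive part of the trace of $u$. In particular, inequalities holding a.e. pass to traces.

For $u\in X$, $\phi\in V$ and a.e. $t$, set

$$A_t(u,\phi)=\int_\Omega\big(c\,\partial_tu\,\phi+k\nabla u\cdot\nabla\phi\big)+v(t)\int_\omega\partial_xu\,\phi .$$

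A *solution* of (2) is a function $\theta\in X$ such that $\theta(0)=\theta_0$, $\theta=q$ on $\Sigma_c\times(0,T)$ and, for a.e. $t$,

$$A_t(\theta,\phi)+\int_{\Sigma_b}b(t,\theta)\phi=0\qquad\forall\phi\in V.\tag{8}$$

A solution of (3) is a function $\theta_0\in H^1(\Omega)$ that takes the two Dirichlet values and satisfies $\int_\Omega k\nabla\theta_0\cdot\nabla\phi+\int_{\Sigma_b}b(0,\theta_0)\phi=0$ for all $\phi\in V$ vanishing on $\Sigma_f$.

### 2.1 Energy functional and existence

Define

$$B(t,s)=\frac{\sigma\varepsilon(t)}5|s|^5+\frac{f_2(t)}2s^2-f_1(t)s,\qquad \Phi(t,u)=\frac12\int_\Omega k|\nabla u|^2+\int_{\Sigma_b}B(t,u).$$

Then $\partial_sB=b$, which is nondecreasing in $s$.

Suppose that $u\in H^1(\Omega)$ equals a constant in $[0,M]$ on $\Sigma_c$. Poincaré's inequality gives $\|u\|_{H^1(\Omega)}\le C(M+\|\nabla u\|_{L^2(\Omega)})$. The only term of $\Phi$ that can be negative is $-f_1\int_{\Sigma_b}u$, which is at least $-C\|u\|_{H^1(\Omega)}$. By Young's inequality, there is thus $C_M>0$, independent of $t$ and $u$, such that

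$$1+\|u\|_{H^1(\Omega)}^2+\sigma\int_{\Sigma_b}|u|^5\le C_M\big(\Phi(t,u)+C_M\big).\tag{9}$$

**Lemma 1.** *Problem (3) has a unique solution $\theta_0$. If $l\le\min(q_0,\theta_s)$ and $b(0,l)\le0$, then $\theta_0\ge l$ a.e. in $\Omega$.*

*Proof.* The functions of $H^1(\Omega)$ equal to $q_0$ on $\Sigma_c$ and to $\theta_s$ on $\Sigma_f$ form a closed affine space. It is non empty, since it contains a piecewise affine function of $y$. On this space $\Phi(0,\cdot)$ is of class $C^1$, strictly convex, and coercive by (9). It therefore has exactly one critical point, which is its minimizer. The critical points are precisely the solutions of (3).

For $l$ as in the statement, $B(0,\cdot)$ is nonincreasing on $(-\infty,l]$. Hence $\max(\theta_0,l)$, which lies in the same affine space, has no larger energy than $\theta_0$. The two functions are therefore equal. $\square$

**Theorem 1.** *For every $q\in H^1_+$, problem (2) has a solution $\theta\in X$.*

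*Proof.* **Approximation.** Choose finite dimensional subspaces $V_1\subset V_2\subset\cdots$ of $V$, with dense union and with $\theta_0-q_0\in V_1$. We seek $\theta_n=q+u_n$, with $u_n(t)\in V_n$ and $\theta_n(0)=\theta_0$, satisfying (8) for all $\phi\in V_n$. This is a system of ordinary differential equations with a constant positive definite mass matrix. Its right-hand side is measurable in $t$, continuous in $u_n$, and bounded by $C(1+|q'|)$ on bounded sets. By Carathéodory's theorem [11, Chapter 2], it has a local $H^1$ solution, which can be continued as long as it stays bounded.

**Estimate.** Taking $\phi=\partial_tu_n=\partial_t\theta_n-q'$ gives

$$\int_\Omega c|\partial_tu_n|^2+\frac{d}{dt}\Phi(t,\theta_n)=-\int_\Omega\big(cq'+v1_\omega\partial_x\theta_n\big)\partial_tu_n+\int_{\Sigma_b}\big((\partial_tB)(t,\theta_n)+q'b(t,\theta_n)\big).$$

The first term on the right is at most $\frac12\int_\Omega c|\partial_tu_n|^2+C\big(|q'|^2+\|\nabla\theta_n\|_{L^2(\Omega)}^2\big)$. For the second, we have

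$$|\partial_tB(t,s)|+|q'b(t,s)|\le C\rho(t)\big(1+s^2+\sigma|s|^5\big),\qquad \rho=1+|q'|^2+|\varepsilon'|+|f_1'|+|f_2'|\in L^1(0,T).$$

The trace inequality and (9), with $M=\max q$, then yield

$$\frac12\int_\Omega c|\partial_tu_n|^2+\frac d{dt}\Phi(t,\theta_n)\le C\rho(t)\big(\Phi(t,\theta_n)+C_M\big).$$

Neither $C$ nor the initial value $\Phi(0,\theta_0)$ depends on $n$. Gronwall's lemma and (9) bound $\theta_n(t)$ in $H^1(\Omega)$ uniformly in $n$ and $t$, so $\theta_n$ exists on $[0,T]$. Integrating the inequality in time then bounds $\partial_tu_n$ in $L^2(Q)$. Thus $(\theta_n)$ is bounded in $X$.

**Limit.** A subsequence converges weakly in $H^1(Q)$ to some $\theta\in X$, with traces converging in $L^2(\partial Q)$ and a.e. In particular, $\theta$ satisfies the initial and Dirichlet conditions. The functions $b(t,\theta_n)$ are bounded in $L^2(\Sigma_b\times(0,T))$, by the trace inequality with $r=8$. They converge a.e., hence weakly, to $b(t,\theta)$.

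Fix $\phi\in V_m$, multiply the equation for $\theta_n$ by any $\psi\in L^2(0,T)$, integrate in time and let $n\to\infty$. We obtain the identity in (8) for this $\phi$ and a.e. $t$. Letting $\phi$ run through a countable dense subset of $\bigcup_mV_m$ gives (8). $\square$

### 2.2 Comparison principle

We call $u\in X$ a *subsolution* if, for a.e. $t$,

$$A_t(u,\phi)+\int_{\Sigma_b}b(t,u)\phi\le0\qquad\text{for all }\phi\in V\text{ with }\phi\ge0.$$

**Lemma 2.** *Let $\theta$ solve (2) with control $q\in H^1_+$. Let $u$ be a subsolution with $u(0)\le\theta_0$ and $u\le q$ on $\Sigma_c\times(0,T)$. Then $u\le\theta$ a.e. in $Q$.*

*Proof.* The function $w=(u-\theta)^+\in X$ satisfies $w(0)=0$ and $w(t)\in V$ for a.e. $t$. Subtract (8) from the inequality for $u$ and take $\phi=w(t)$. Since $w$ vanishes on $\Sigma_c$, we have $\int_\omega w\,\partial_xw=\frac12\int_{\Sigma_d}w^2$. Therefore

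$$\frac12\frac d{dt}\int_\Omega cw^2+\int_\Omega k|\nabla w|^2+\frac{v}2\int_{\Sigma_d}w^2+\int_{\Sigma_b}\big(b(t,u)-b(t,\theta)\big)w\le0 .$$

The last three terms are non negative, because $k,v\ge0$ and $b(t,\cdot)$ is nondecreasing. Hence $w=0$. $\square$

**Theorem 2.** *For every $q\in H^1_+$, the solution $\theta_q$ of (2) is unique. For $p,q\in H^1_+$, the following hold a.e. in $Q$, and hence a.e. on $\partial\Omega\times(0,T)$.*

*(i) If $l\le\min(\theta_s,\min q)$ and $b(\cdot,l)\le0$ on $[0,T]$, then $\theta_q\ge l$. In particular $\theta_q\ge0$.*

*(ii) $\theta_p\le\theta_q+\|(p-q)^+\|_\infty$. In particular $|\theta_p-\theta_q|\le\|p-q\|_\infty$.*

*(iii) $\frac12(\theta_p+\theta_q)\le\theta_{(p+q)/2}$.*

*Proof.* Solutions are subsolutions, so Lemma 2 gives uniqueness. Note that $A_t(u,\phi)$ is linear in $u$ and vanishes when $u$ is constant. Each item now follows from Lemma 2.

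(i) The constant $l$ is a subsolution. It satisfies $l\le q$, and $l\le\theta_0$ by Lemma 1. The choice $l=0$ is allowed since $b(t,0)=-f_1(t)\le0$.

(ii) Let $\delta=\|(p-q)^+\|_\infty$. Since $b(t,\cdot)$ is nondecreasing, $\theta_p-\delta$ is a subsolution. Its initial value is at most $\theta_0$ and its value on $\Sigma_c$ is at most $q$.

(iii) Since $b(t,\cdot)$ is convex on $[0,\infty)$ and $\theta_p,\theta_q\ge0$, the function $\frac12(\theta_p+\theta_q)$ is a subsolution. Its initial value is $\theta_0$ and its value on $\Sigma_c$ is $\frac12(p+q)$. $\square$

## 3 Analysis of the control problem (5)

### 3.1 Existence and uniqueness

For $p,q\in H^1_+$, set $d(p,q)=\|p'-q'\|_{L^2(0,T)}$. Since $p(0)=q(0)$, we have $\|p-q\|_\infty\le\sqrt T\,d(p,q)$. Thus $d$ is equivalent to the $H^1$ distance, and $(H^1_+,d)$ is complete.

**Lemma 3.** *Let $\alpha>0$. The set $\mathcal C$ is closed and contains the midpoint of any two of its elements. The cost $J_\alpha$ is continuous on $H^1_+$, and*

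$$\frac\alpha4\,d(p,q)^2\le J_\alpha(p)+J_\alpha(q)-2J_\alpha\Big(\frac{p+q}2\Big)\qquad\forall p,q\in H^1_+.\tag{10}$$

*Proof.* By Theorem 2 (ii), convergence of the controls implies $L^\infty$ convergence of the states and of their traces. So $\mathcal C$ is closed and $J_\alpha$ is continuous. By Theorem 2 (iii), $\mathcal C$ is stable under midpoints, and

$$\Big(\frac{p+q}2-\theta_{(p+q)/2}\Big)^+\le\frac12(p-\theta_p)^++\frac12(q-\theta_q)^+\qquad\text{on }\Sigma_d\times(0,T).$$

Hence $E_h$ is midpoint convex, and so is $E_h^2$ because $E_h\ge0$. Inequality (10) follows from this and the parallelogram identity in $L^2(0,T)$:

$$\|p'\|^2+\|q'\|^2-2\Big\|\frac{p'+q'}2\Big\|^2=\frac12d(p,q)^2.\qquad\square$$

**Theorem 3.** *Assume (7) and let $\alpha>0$. If $\mathcal C$ is non empty, which is the case under (6), then problem (5) has a unique solution $q^\star$. Moreover,*

$$\frac\alpha4\,d(q,q^\star)^2\le J_\alpha(q)-J_\alpha(q^\star)\qquad\forall q\in\mathcal C.\tag{11}$$

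*Proof.* Under (6), the constant control $q_0$ belongs to $\mathcal C$, by Theorem 2 (i) with $l=\underline\theta$.

Suppose now that $\mathcal C\ne\emptyset$, and let $m=\inf_{\mathcal C}J_\alpha\in[0,\infty)$. Lemma 3 gives

$$\frac\alpha4\,d(p,q)^2\le\big(J_\alpha(p)-m\big)+\big(J_\alpha(q)-m\big)\qquad\forall p,q\in\mathcal C.$$

Any minimizing sequence is therefore Cauchy. Its limit $q^\star$ lies in the closed set $\mathcal C$, and $J_\alpha(q^\star)=m$ by continuity. Taking $p=q^\star$ gives (11), which implies uniqueness. $\square$

This completes the proof of the main theorem. The next two remarks concern hypothesis (6).

**Remark 1.** The condition $\underline\theta\le\theta_s$ cannot be dropped from (6). Take $k=1$, $q_0=\underline\theta>\theta_s$ and $f_1=\sigma\varepsilon\underline\theta^4+f_2\underline\theta$, so that $b(\cdot,\underline\theta)=0$. Using the competitor $\min(\theta_0,\underline\theta)$ in the proof of Lemma 1 shows that $\theta_0\le\underline\theta$.

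Suppose that $q\in\mathcal C$. Choose $t_n\to0$ such that $\theta_q(t_n)$ is bounded in $H^1(\Omega)$ and at least $\underline\theta$ on $\Sigma_b$. This sequence converges to $\theta_0$ in $L^2(\Omega)$, hence weakly in $H^1(\Omega)$. It follows that $\theta_0=\underline\theta$ on $\Sigma_b$.

The harmonic function $\underline\theta-\theta_0$ thus has zero Dirichlet and Neumann data on $\Sigma_b$. Its extension by zero to $(0,L)\times(-1,h_e)$ is harmonic, and so vanishes identically by analyticity. This contradicts $\theta_0=\theta_s$ on $\Sigma_f$. Hence $\mathcal C=\emptyset$.

**Remark 2.** Assume (6) and $\alpha>0$. Given $q\in H^1_+$, let $p=\max(q,\underline\theta)\in H^1_+$. Theorem 2 (i)–(ii) gives $\theta_p\ge\max(\theta_q,\underline\theta)$. Hence $p\in\mathcal C$ and $(p-\theta_p)^+\le(q-\theta_q)^+$. Since also $|p'|\le|q'|$, we get $J_\alpha(p)\le J_\alpha(q)$.

By uniqueness, $q^\star\ge\underline\theta$. So if $\underline\theta>0$, the optimal control also satisfies the strict constraint $q>0$ of the initial formulation [2, (10)]. The same inequality shows that, under (6), $q^\star$ minimizes $J_\alpha$ over all of $H^1_+$. The state constraint can therefore change the optimum only when (6) fails, which is a further reason to assume only $\mathcal C\ne\emptyset$ in Theorem 3.

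### 3.2 Penalization of the constraint

The argument also gives [2, Theorems 5 and 6]. For $\eta>0$, let

$$J_{\alpha,\eta}=J_\alpha+\eta^{-1}P,\qquad P(q)=\frac12\int_0^T\!\!\int_{\Sigma_b}\big((\underline\theta-\theta_q)^+\big)^2.$$

**Theorem 4.** *Assume (7) and let $\alpha>0$. For every $\eta>0$, the functional $J_{\alpha,\eta}$ has a unique minimizer $q_\eta$ on $H^1_+$. If $\mathcal C\ne\emptyset$, then $q_\eta\to q^\star$ in $H^1(0,T)$ as $\eta\to0$.*

*Proof.* By Theorem 2 (ii)–(iii), $P$ is continuous and midpoint convex. So $J_{\alpha,\eta}$ is continuous and satisfies (10). The proof of Theorem 3, with $H^1_+$ in place of $\mathcal C$, gives a unique minimizer $q_\eta$ and the analogue of (11). Writing $m_\eta=J_{\alpha,\eta}(q_\eta)$, we obtain for $0<\tau<\eta$

$$\frac\alpha4\,d(q_\tau,q_\eta)^2\le J_{\alpha,\eta}(q_\tau)-m_\eta\le m_\tau-m_\eta .$$

If $\mathcal C\ne\emptyset$, then $m_\eta\le m=J_\alpha(q^\star)$. As $\eta$ decreases to $0$, the values $m_\eta$ increase and therefore converge. Hence $(q_\eta)$ is Cauchy, with a limit $\bar q\in H^1_+$. From $P(q_\eta)\le\eta m$ and $J_\alpha(q_\eta)\le m$, we get $P(\bar q)=0$ and $J_\alpha(\bar q)\le m$. Thus $\bar q\in\mathcal C$ and $\bar q=q^\star$. $\square$

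## 4 Conclusion

For $\alpha>0$ and a non empty admissible set, the well-posedness of the de-icing problem follows from one energy estimate, one comparison lemma and the parallelogram identity. Once the state is constructed, the proof uses only three properties of the surface law: $b(t,\cdot)$ is nondecreasing, it is convex on $[0,\infty)$, and $b(t,0)\le0$. The conductivity need not be differentiable, so layered roads are covered.

We have not revisited the differentiability results or the numerical experiments of [2]. The case $\alpha=0$, explored numerically there, is also outside the scope of this proof, since (10) then gives no control of minimizing sequences.
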